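# Optimal Adaptive Weighting Push-SUM for Decentralized Optimization on Time-Varying Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst-case guarantees of the Push-SUM protocol on time-varying directed networks are exponential, and their constants multiply the statistical diversity term of the optimizers built on it. Zhou, Cheng, Xu and Chen proposed letting the nodes choose their weights adaptively. We determine, up to absolute constants, how much this freedom can achieve. Consider $N$ nodes with connectivity period $B$, where information crosses the network within $\Delta B$ rounds. For large $N$ and every $16\log_2N\le\Delta\le N$, the best possible worst-case time to $\epsilon$-consensus is $\Theta(N^2\Delta B\log(1/\epsilon))$. Under the classical assumption of $B$-strong connectivity, it is $\Theta(N^3B\log(1/\epsilon))$. The upper bound is attained by a new rule, the Tidal weighting method, which adds $O(N)$ scalars to each message and needs neither $\Delta$ nor $B$. The lower bound covers every weighting method, including those that inspect the parameters and exchange unlimited control information. For SGD and Momentum SGD, the exponential factor in the statistical diversity term becomes $O(N^4\Delta^2B^2)$, and the consensus distance caused by diversity has the smallest possible order.

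## I. Introduction

In decentralized optimization, nodes with private datasets train one model by exchanging parameters with their neighbors. When the links are one-way and change over time, the standard way to combine the parameters is the Push-SUM protocol [2], [3], [4]. Each node splits its parameter and a normalizing scalar among its out-neighbors, and uses their ratio as its estimate.

Statistical diversity makes the speed of this protocol critical. Different local datasets pull the nodes apart in every round, and the disagreement accumulates for as long as the protocol takes to mix. With uniform weights, the standard bound on this time is $N^{O(NB)}$ [3]. Gradient tracking mixes its estimator with the same matrices and inherits exponential constants [5]. On undirected networks, by contrast, suitable weights mix in $O(N^2B)$ rounds [6], [7].

Zhou et al. [1] addressed the problem at the level of the protocol. Their Adaptive Weighting Push-SUM lets each node compute its outgoing weights from what it has observed. Their bounds hold for every admissible choice of weights, however, and so remain exponential. This leaves open whether a good choice can remove the exponential, and what the best choice achieves.

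This paper answers both questions. Our contributions are the following.

- We give the **Tidal weighting method**. It keeps every normalizing scalar at least $1/6$ and halves the disagreement every $O(N^2\Delta B)$ rounds (Theorem 1).
- We prove that **every weighting method** needs $\Omega(N^2\Delta B\log(1/\epsilon))$ rounds (Theorem 2). The two bounds match in all four parameters.
- We prove a convergence bound with polynomial constants for the unmodified SGD and Momentum SGD algorithms of [1] (Theorem 3). With step size $\gamma$ and diversity $\kappa$, the optimal worst-case consensus distance caused by diversity is $\Theta(\gamma\kappa N^2\Delta B)$.

## II. Related Work

The closest positive result is due to Nedić, Olshevsky, Ozdaglar and Tsitsiklis [6], whose data-dependent weights average in $O(N^2B\log(1/\epsilon))$ rounds on undirected sequences. Olshevsky and Tsitsiklis [8] proved a quadratic lower bound for smooth memoryless rules. Weight balancing [9], [10] treats fixed directed graphs, and polynomial bounds for random walks on dynamic graphs are known in the undirected and balanced cases [11], [12]. Recent work refines edge weights from data [13] or dispenses with out-degree information [14]. To our knowledge, no published weighting method gives Push-SUM a polynomial guarantee on all $B$-strongly connected sequences.

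Protocols of other forms can be faster, for example by forwarding copies of the inputs [15] or by randomized estimation [16]. Our lower bound shows that such speed cannot be obtained by choosing Push-SUM weights.

We borrow several ideas. Gathering mass at a root and redistributing it is standard when the graph is known; see [17, Theorem D]. Moving mass downhill under a convex potential goes back to local flow algorithms [18]. Estimating progress across the cuts of a sorted order follows [6]. Our stage counters form a synchronizer in the sense of [19]. The optimization analysis follows [20], with the auxiliary momentum sequence of [21].

## III. Preliminary

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_F$ for the Euclidean, L1 and Frobenius norms.

### A. Network Settings

There are $N\ge2$ nodes. In round $t\ge1$ they communicate over a directed graph $\mathcal G^{(t)}$ on $[N]$ with all self-loops. A link $(i,j)$ carries messages from its tail $i$ to its head $j$. A *journey* is a walk that uses one link of $\mathcal G^{(t)}$ in each of several consecutive rounds $t$.

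**Assumption 1.** *For positive integers $B$ and $\Delta$:*

*(a) The union of any $B$ consecutive graphs is strongly connected, with diameter at most $\Delta$.*

*(b) Any $\Delta B$ consecutive rounds contain a journey from every node to every node.*

For $\Delta=N$, part (b) follows from (a), and Assumption 1 is ordinary $B$-strong connectivity. For smaller $\Delta$, part (b) is the property used in [1, Lemma 2]. It must be assumed separately: a star whose center keeps moving to an uninformed node has diameter 2, yet spreads information in $N-1$ rounds.

**Definition 1.** *A weighting method works as follows. In round $t$, node $i$ sees its out-neighbors and chooses weights $w^{(t)}_{j,i}\ge0$ on its out-links, with $\sum_jw^{(t)}_{j,i}=1$ and $w^{(t)}_{i,i}>0$. It may also send arbitrary control messages on all its out-links. Its choices are deterministic functions of $i,N,\Delta,B$, its own data, its out-neighborhoods so far, and everything it received before round $t$.*

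The matrices $\mathbf W^{(t)}=[w^{(t)}_{i,j}]$ are column stochastic. In [1], every present link must in addition have weight at least some $\delta>0$. Our lower bound does not need this requirement, and Proposition 1 shows that our upper bound can meet it.

### B. Optimization Settings

The network minimizes $f=\frac1N\sum_if_i$ over $\mathbb R^d$, where $f\ge f^*$ and node $i$ samples stochastic gradients of $f_i$.

**Assumption 2.** *Each $\nabla f_i$ is $L$-Lipschitz.*

**Assumption 3.** *The stochastic gradients are unbiased and have variance at most $\sigma^2$. The samples are independent of each other and of the graphs. For all $\mathbf x$,*
$$\frac1N\sum_i\|\nabla f_i(\mathbf x)-\nabla f(\mathbf x)\|^2\le\kappa^2 .$$

## IV. Methodology

### A. The Protocol and Its Algorithms

Let the rows of $\mathbf X^{(t)}$ be the parameters $\mathbf x_i^{(t)}$, and let the rows of $\boldsymbol\varepsilon^{(t)}$ be local perturbations. Starting from $\mathbf a^{(0)}=\mathbf 1$, the protocol of [1] is
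$$\mathbf X^{(t)}=\mathbf W^{(t)}\big(\mathbf X^{(t-1)}+\boldsymbol\varepsilon^{(t-1)}\big),\qquad \mathbf a^{(t)}=\mathbf W^{(t)}\mathbf a^{(t-1)},\qquad \mathbf y_i^{(t)}=\mathbf x_i^{(t)}/a_i^{(t)}. \tag{1}$$
We call $a_i$ the *mass* of node $i$. The masses sum to $N$. The average $\bar{\mathbf x}=\frac1N\sum_i\mathbf x_i$ is also the mass-weighted average of the $\mathbf y_i$.

In MSGAP [1], node $i$ samples a gradient $\mathbf g_i^{(t)}$ at $\mathbf y_i^{(t)}$ and sets
$$\mathbf m_i^{(t+1)}=\beta\mathbf m_i^{(t)}+\mathbf g_i^{(t)},\qquad \boldsymbol\varepsilon_i^{(t)}=-\gamma\mathbf m_i^{(t+1)},$$
with $\mathbf m_i^{(0)}=0$ and $0\le\beta<1$. SGAP is the case $\beta=0$.

**Definition 2.** *The consensus distances are*
$$R_t=\max_i\|\mathbf y_i^{(t)}-\bar{\mathbf x}^{(t)}\|,\qquad V_t=\Big(\frac1N\sum_ia_i^{(t)}\|\mathbf y_i^{(t)}-\bar{\mathbf x}^{(t)}\|^2\Big)^{1/2}\le R_t .$$
*The optimal consensus time $T^*(\epsilon)$ is the least $T$ for which some weighting method, run without perturbations, guarantees $R_t\le\epsilon R_0$ for all $t\ge T$, all inputs, and all graph sequences satisfying Assumption 1.*

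### B. Tidal Weighting Method

Fix $\theta=1/6$. The method alternates between two modes. In an *ebb*, node 1 collects mass until every other node has at most $2\theta$. In a *rise*, the collected mass flows back until it makes up at least half of every node's mass.

Both modes are steered by a scalar *tracer* $u_i$, which is pushed with the same weights as $a_i$. In an ebb, the tracer equals the mass. In a rise, it counts the collected mass positively and all other mass negatively.

**Algorithm 1: Tidal weighting at node $i$**

Start in mode EBB with tracer $u_i=1$, stage $c_i=0$ and post $z_i=1$. Keep a table of records $(c_j,z_j)$. It always contains the node's own current record, and initially nothing else. In every round:

1. If $c_i\bmod5\in\{1,2,3\}$, *serve* each present out-link $(i,j)$ that is steep in the current plan and has not yet been served under that plan. To serve it, set $w_{j,i}=q/u_i$. Put all remaining weight on the self-loop. In other stages, set $w_{i,i}=1$.
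2. Perform (1) and $\mathbf u\leftarrow\mathbf W\mathbf u$. Send the table on every out-link. For each node, retain the record with the largest stage.
3. If the table shows a stage of at least $c_i$ for all $N$ nodes, increase $c_i$ by one. On entering a stage $\equiv0\pmod5$, set $z_i\leftarrow u_i$. On entering a stage $\equiv1\pmod5$, make a new plan from $z_1,\dots,z_N$.

A plan is of one of three kinds.

- **Switch to RISE.** If the mode is EBB and $z_j\le2\theta$ for all $j\ne1$, change the mode and, if $i\ne1$, set $u_i\leftarrow-a_i$. No pair is steep.
- **Switch to EBB.** If the mode is RISE and all $z_j\ge0$, change the mode and set $u_i\leftarrow a_i$. No pair is steep.
- **Active plan.** Otherwise, define heights
$$h_j=\max\{z_j,\theta\}\quad(j\ne1),\qquad h_1=\begin{cases}\theta&\text{in mode EBB},\\2\theta&\text{in mode RISE}.\end{cases}$$
Let $r_j\in[N]$ be the rank of $j$ by increasing height, with ties broken by index. Put $H=\max_jh_j-\min_jh_j$ and $q=H/(16N)$. A pair $(j,j')$ is *steep* if
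$$r_j>r_{j'}\quad\text{and}\quad h_j-h_{j'}\ge4q\,(r_j-r_{j'}). \tag{2}$$

Serving a link moves exactly $q$ units of tracer. A sender does not know how many other nodes are pushing to the same receiver. Condition (2) makes this harmless, because a receiver can have many steep senders only if it lies far below them.

The weights depend only on the graphs. The overhead is $O(N)$ scalars per message, independent of the parameter size $d$.

## V. Theoretical Analysis

### A. Consensus Performance of the Protocol

Throughout this subsection, the weights come from Algorithm 1 and Assumption 1(b) holds. Let $t_k$ be the first time at which all stages are at least $5k$. *Phase* $k$ consists of rounds $t_k+1,\dots,t_{k+1}$.

**Lemma 1.** *(a) A phase lasts at most $5\Delta B$ rounds.*

*(b) On entering stage $5k+1$, all nodes make the same plan, from $\mathbf z=\mathbf u^{(t_k)}$. This plan is carried out within phase $k$.*

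*(c) The links that appear while their tail is in stage $5k+1$, $5k+2$ or $5k+3$ form a strongly connected graph.*

*Proof.* A node reaches stage $c+1$ only after all nodes have reached stage $c$. Hence stages differ by at most one. Once all stages are at least $c$, every node learns this within $\Delta B$ rounds, which proves (a).

From the moment the first node enters stage $5k$ until $t_k$, every node is in stage $5k-1$ or $5k$. No tracer changes in this interval, so the posts equal $\mathbf u^{(t_k)}$. A node entering stage $5k+1$ holds records of stage $5k$ or $5k+1$, which contain these posts. The modes agree by induction. Stages $5k+1$ to $5k+3$ occur only between $t_k$ and $t_{k+1}$. This proves (b).

For any $i\ne j$, a record of $j$ with stage at least $5k+2$ travels to $i$ before $i$ enters stage $5k+3$. Throughout this journey, $c_j\ge5k+2\ge c_i$. So all stages lie between $5k+1$ and $5k+3$, which proves (c). ∎

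An *ebb* or a *rise* is a maximal run of active phases in the corresponding mode.

**Lemma 2.** *The weights satisfy Definition 1, and $a_i^{(t)}\ge\theta$ for all $i,t$. At the phase boundaries of a rise, $u_1\ge1$ and $u_j\le2\theta$ for $j\ne1$.*

*Proof.* We use induction over the phases. Resets and nonnegative weights preserve $\mathbf u\le\mathbf a$, with equality during an ebb. In an active phase the switching test has failed, so $H>\theta$ in an ebb and $H=\theta$ in a rise. In particular, $q>0$.

Suppose $i$ is the tail of $n\ge1$ steep pairs. One of their heads is at least $n$ ranks below $i$, so $4qn\le h_i-\theta$. Thus $h_i>\theta$. If $i\ne1$, this gives $z_i=h_i$. If $i=1$, the mode is RISE and $z_1\ge1>h_1$.

Received tracer is positive. In every round of the phase, the tracer that $i$ retains is therefore
$$w_{i,i}u_i\ge z_i-nq>\theta .$$
Hence the weights are valid and $w_{i,i}a_i>\theta$. A node that sends nothing loses no mass.

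Similarly, if $j$ is the head of $n$ steep pairs, then $4qn\le\max_ih_i-h_j$. In a rise, this preserves $u_j\le2\theta$ for $j\ne1$. When a rise begins, the total tracer is
$$N-2\sum_{j\ne1}a_j\ge N-4\theta(N-1),$$
and this total is conserved. So $u_1\ge N-6\theta(N-1)=1$. ∎

**Lemma 3.** *An ebb has at most $384N^2$ phases, and a rise has at most $224N^2$.*

*Proof.* Fix an active phase, and let $S$ be the sum of $h_i-h_j$ over the served links $(i,j)$. We first show that $S\ge H/2$.

The graph in Lemma 1(c) contains a path from rank $N$ to rank 1. The rank intervals of its descending links cover $[1,N]$. Take a minimal subcover. It covers each gap between consecutive ranks at most twice, so its total rank length is at most $2N$. Its height drops sum to at least $H$. By (2), its non-steep links contribute at most $8qN=H/2$. Its steep links are all served, so $S\ge H/2$.

Let $n_j^+$ and $n_j^-$ count the served links into and out of $j$. The links into $j$ have distinct rank lengths, so their drops sum to at least
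$$4q(1+\dots+n_j^+)\ge2q(n_j^+)^2 .$$
The same holds for the outgoing links. The tracer changes $d_j=q(n_j^+-n_j^-)$ therefore satisfy
$$\sum_jd_j=0,\qquad\sum_jh_jd_j=-qS,\qquad\sum_jd_j^2\le qS .$$

Define the potential
$$\Psi=\sum_{j\ne1}\varphi(u_j),\qquad\varphi(u)=2\int_{h_1}^{u}\big(\max\{v,\theta\}-h_1\big)\,dv\ge0 .$$
The derivative $\varphi'$ is 2-Lipschitz, and $\varphi'(z_j)=2(h_j-h_1)$ for $j\ne1$. The change of $\Psi$ over the phase is thus at most
$$\sum_j\big(2(h_j-h_1)d_j+d_j^2\big)\le-qS\le-\frac{H^2}{32N}. \tag{3}$$

In an ebb, $\Psi=\sum_{j\ne1}(a_j-\theta)^2\le NH$. By (3), $1/\Psi$ grows by at least $1/(32N^3)$ per phase. So $\Psi\le\theta N$ after $192N^2$ phases. Since $H>\theta$, at most $192N^2$ further phases follow.

A rise starts with $u_j\in[-2\theta,0]$ for $j\ne1$, so $\Psi\le N\varphi(-2\theta)=7\theta^2N$. Since $H=\theta$, it has at most $224N^2$ phases. ∎

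Put
$$\tau=4200N^2\Delta B,\qquad\lambda=2^{-1/(2\tau)},\qquad\text{so that}\quad\sum_{n\ge1}\lambda^n\le3\tau .$$
For $s\le t$, define
$$\mathbf P(t,s)=\mathbf W^{(t)}\cdots\mathbf W^{(s+1)},\qquad\mathbf A(t,s)=\operatorname{diag}(\mathbf a^{(t)})^{-1}\,\mathbf P(t,s)\operatorname{diag}(\mathbf a^{(s)}).$$
The matrix $\mathbf A(t,s)$ is row stochastic, and $\mathbf a^{(t)\top}\mathbf A(t,s)=\mathbf a^{(s)\top}$.

**Lemma 4.** *Any $\tau$ consecutive rounds contain a complete rise. If a rise occupies rounds $s+1,\dots,t$, then $\mathbf A(t,s)_{i,1}\ge1/2$ for every $i$.*

*Proof.* By Lemma 3, any $(224+384+224)N^2+2$ consecutive phases contain a complete rise. By Lemma 1(a), $\tau$ rounds contain that many complete phases.

At the start of the rise, $\mathbf u^{(s)}=2a_1^{(s)}\mathbf e_1-\mathbf a^{(s)}$. At its end,
$$0\le u_i^{(t)}=2\,\mathbf P(t,s)_{i,1}\,a_1^{(s)}-a_i^{(t)},$$
which is the second claim. ∎

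**Theorem 1.** *Under Assumption 1(b), protocol (1) with Tidal weighting satisfies, for all $t$,*
$$V_t\le\sqrt2\,\lambda^tV_0+\sqrt{\frac{12}N}\sum_{s=0}^{t-1}\lambda^{t-s}\|\boldsymbol\varepsilon^{(s)}\|_F,$$
$$R_t\le4\lambda^{2t}R_0+24\sum_{s=0}^{t-1}\lambda^{2(t-s)}\max_i\|\boldsymbol\varepsilon_i^{(s)}\| .$$

*Proof.* Let $\rho=2^{-\lfloor(t-s)/\tau\rfloor}\le2\lambda^{2(t-s)}$. By Lemma 4, the matrix of each rise is the average of $\mathbf 1\mathbf e_1^\top$ and a row stochastic matrix. Multiplying out gives the Doeblin decomposition
$$\mathbf A(t,s)=(1-\rho)\mathbf 1\boldsymbol\nu^\top+\rho\mathbf A',$$
where $\boldsymbol\nu$ is a probability vector and $\mathbf A'$ is row stochastic. So $\mathbf A(t,s)$ multiplies the diameter of the rows of any matrix $\mathbf Y$ by at most $\rho$.

Define the seminorm $|\mathbf Y|_t^2=\min_{\mathbf c}\frac1N\sum_ia_i^{(t)}\|\mathbf y_i-\mathbf c\|^2$, and let $\mathbf c$ be the minimizer at time $s$. By Jensen's inequality and the entrywise bound $\rho\mathbf A'\le\mathbf A(t,s)$,
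$$|\mathbf A(t,s)\mathbf Y|_t^2=\rho^2|\mathbf A'\mathbf Y|_t^2\le\frac{\rho^2}N\sum_{i,j}a_i^{(t)}A'_{i,j}\|\mathbf y_j-\mathbf c\|^2\le\rho\,|\mathbf Y|_s^2 . \tag{4}$$

Unrolling (1) gives
$$\mathbf Y^{(t)}=\mathbf A(t,0)\mathbf Y^{(0)}+\sum_{s<t}\mathbf A(t,s)\operatorname{diag}(\mathbf a^{(s)})^{-1}\boldsymbol\varepsilon^{(s)} . \tag{5}$$
By Lemma 2, the matrix $\operatorname{diag}(\mathbf a^{(s)})^{-1}\boldsymbol\varepsilon^{(s)}$ has squared seminorm at most $6\|\boldsymbol\varepsilon^{(s)}\|_F^2/N$ and row diameter at most $12\max_i\|\boldsymbol\varepsilon_i^{(s)}\|$. Also, $V_t=|\mathbf Y^{(t)}|_t$, and the row diameter of $\mathbf Y^{(t)}$ lies between $R_t$ and $2R_t$. Both bounds follow from the triangle inequality. ∎

**Proposition 1.** *If $\Delta B$ is known, Tidal weighting can be modified so that every present link has weight at least $\delta=1/(150N^2\tau)$. Theorems 1 and 3 then hold with different absolute constants.*

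The proof is in Appendix B.

**Comparison with Uniform and Moreau Weighting**

The consensus bound in [1] has multiplier $4\delta^{-\Delta B}$ and time constant at least $\delta^{-\Delta B}$. Theorem 1 has absolute multipliers and time constant $O(N^2\Delta B)$.

A sharper analysis of the existing methods cannot close this gap. On a fixed graph with no two-way links, the buffer that Moreau weighting [1] keeps for an out-neighbor contains the node's own parameter. Like uniform weighting, it then treats all out-neighbors equally, and a classical slow-mixing example applies.

**Proposition 2.** *For even $N\ge16$, there are a fixed strongly connected graph with no two-way links and an input with the following property. If each node always gives equal weights to its out-neighbors other than itself, then $R_t\ge R_0/2$ for all $t\le2^{N/2-5}$.*

*Proof.* Take two directed paths $p_1\to\dots\to p_n$ with $n=N/2$. In each, add the links $p_k\to p_1$ for $3\le k\le n$, and an exit from $p_n$ to the first node of the other path. Give the two paths inputs $+1$ and $-1$.

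Follow the mass that starts on one path until it first exits. Let $\phi_k$ be the amount sent forward by $p_k$ within $t$ rounds. Then $\phi_2\le nt$, and $2\phi_k\le\phi_{k-1}+1$ for $k\ge3$. Hence $\phi_n\le1+nt\,2^{2-n}\le n/4$.

The parameters on the first path therefore sum to at least $n/2$, while all parameters sum to zero. So $R_t\ge\|\mathbf x^{(t)}\|_1/N\ge1/2$. ∎

### B. Limits of Every Weighting Method

**Theorem 2.** *Let $N\ge64000$, $16\log_2N\le\Delta\le N$ and $B\ge1$. There is an integer $\tau_0\ge cN^2\Delta B$, with $c>0$ absolute, such that the following hold for every weighting method.*

*(a) For some scalar input and some graph sequence satisfying Assumption 1, the unperturbed protocol has*
$$R_t\ge V_t\ge\tfrac13e^{-t/\tau_0}R_0>0\qquad\text{for all }t .$$

*(b) For some functions satisfying Assumptions 2 and 3 with $\sigma=0$, and some graph sequence satisfying Assumption 1, MSGAP started at zero has $V_{\tau_0}\ge\gamma\kappa\tau_0/2$.*

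The construction forces mass to cross layers of doubling size. A sender cannot tell a link that leads onward from a link into a trap, and the two are mixed so that sending gains nothing on average. Set
$$J=\lfloor\log_2(N/1000)\rfloor,\qquad\ell=\lfloor\Delta/8\rfloor,\qquad n=\lfloor4^J/300\rfloor,\qquad\tau_0=n\ell B .$$
Then $J\ge6$, $2J\le\ell\le N/8$, $n\ge13$, and $\tau_0=\Theta(N^2\Delta B)$.

**Construction.** Only every $B$-th round is *live*. The other rounds have self-loops only. A *session* lasts $\ell B$ rounds and uses the same graph in its $\ell$ live rounds. An *epoch* consists of $n$ sessions.

At the start of an epoch, split the nodes into halves of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. Divide each half into a *line* $p_1,\dots,p_\ell$ and *layers* $\Lambda_0,\dots,\Lambda_J$. For $s\ge1$ take $|\Lambda_s|=2^{s+2}+3$, and let $\Lambda_0$ contain the remaining nodes. We have
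$$|\Lambda_1\cup\dots\cup\Lambda_J|\le10\cdot2^J\le N/100,\qquad|\Lambda_0|\ge4 . \tag{6}$$

In each session and each half, make the following independent random choices.

- In each $\Lambda_s$ with $s\ge1$, choose uniformly an *entry* and a different node, the *trap*. The other $k_s=2^{s+2}+1$ nodes are *ordinary*. All nodes of $\Lambda_0$ are ordinary.
- For $1\le s<J$, build *gate* $s$. A uniformly chosen ordinary node of $\Lambda_s$, the *carrier*, gets a link to the entry of $\Lambda_{s+1}$. With probability $2^{-s}$ the gate is *armed*. In that case, each other ordinary node of $\Lambda_s$ gets a link to the trap of $\Lambda_{s+1}$.

The remaining links are these.

- The line is the path $p_1\to\dots\to p_\ell$, and every layer node links to $p_1$.
- Node $p_\ell$ links to all of $\Lambda_0$ and to the entry of $\Lambda_1$.
- Each entry links to all nodes of its own layer.
- The entry of $\Lambda_J$ has an *exit* link to the node $p_1$ of the other half.

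When the session ends, for each armed gate $s$, the trap of $\Lambda_{s+1}$ exchanges layers with a uniformly chosen ordinary node of $\Lambda_{s-1}$. These exchanges involve disjoint pairs and preserve the layer sizes.

**Lemma 5.** *Every sequence of epochs satisfies Assumption 1.*

*Proof.* Start at any node and take four consecutive sessions of one epoch. In the first, a journey reaches $p_\ell$ in the same half. In the second, journeys reach all layers of that half and cross its exit, because $2J\le\ell$. In the third they cover both lines, and in the fourth they cover the other half's layers.

Any $8\ell B\le\Delta B$ consecutive rounds contain seven complete sessions, and four consecutive ones among them lie in one epoch. This proves (b). The same four steps show that each session's graph has diameter at most $4\ell$, which proves (a). ∎

Fix one half and one epoch. Introduce nonnegative *dye* at its nodes, move it with the matrices $\mathbf W^{(t)}$, and remove it when it crosses the exit. The dye does not affect the execution.

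**Lemma 6.** *Suppose dye of total amount $M$ is introduced in batches whose vectors and times are fixed at the start of the epoch. Suppose also that each batch, when introduced, has at most $1/40$ of its amount on $\Lambda_1\cup\dots\cup\Lambda_J$. Then, for every weighting method, the expected amount removed during the epoch is at most $M/20$.*

*Proof.* Give a unit of dye value $0$ on the line, $4^s$ in $\Lambda_s$, and $4^J$ after removal. During a session in which gate $s$ is armed, lower the value at the trap of $\Lambda_{s+1}$ to $4^{s-1}$. We show that, apart from new batches, a session raises the expected total value by at most $6M$. Condition on everything before the session.

*Gate links.* Let $\mathcal F_s$ consist of the entries and traps of $\Lambda_1,\dots,\Lambda_s$ and the gates $1,\dots,s-1$. For an ordinary node $i\in\Lambda_s$, let $o_i$ be the head of its gate link, or $\varnothing$ if it has none.

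No message or dye sent to $p_1$ during the session can leave the line before the session ends. Node $i$ receives only from the entry of $\Lambda_s$. That entry receives only from the preceding carrier, and so on back to $p_\ell$. Hence everything $i$ sees, and all the dye it holds, is determined by $\mathcal F_s$ and $o_i$. So is the total dye $\phi_i$ that it sends through its gate link.

Given $\mathcal F_s$, node $i$ is the carrier with probability $1/k_s$. It has a link to the trap with probability $2^{-s}(k_s-1)/k_s=4/k_s$. In both cases, $o_i$ is uniform on $\Lambda_{s+1}$. Given $\mathcal F_s$ and any $o_i\ne\varnothing$, the link therefore leads to the entry with probability $1/5$. The expected change in value is
$$\phi_i\Big(\tfrac15\cdot4^{s+1}+\tfrac45\cdot4^{s-1}-4^s\Big)=0 .$$

*Other links.* Among these, only the links out of $p_\ell$ raise the value, by at most 4 per unit. Every cycle through one of them has more than $\ell$ links, so no dye uses them twice in a session. They contribute at most $4M$.

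*Exchanges.* An exchanged trap already has the value of its new layer. The dye on $\Lambda_{s-1}$ at the end of the session is independent of gate $s$ and of the choice of exchange partner. An ordinary node of $\Lambda_{s-1}$ is moved with probability at most $2^{-s}\cdot2^{-s-1}$, and it then has value $4^{s+1}$. The expected gain is at most 2 per unit, or $2M$ in all.

The batches themselves introduce value at most $(4^J/40+1)M$. Removed dye has value $4^J$ per unit, so its expected amount is at most
$$\Big(\frac1{40}+\frac{6n+1}{4^J}\Big)M\le\frac M{20}. \qquad\blacksquare$$

*Proof of Theorem 2.* Let $\boldsymbol\chi$ have $\lfloor N/2\rfloor$ entries equal to $+1$, equally many equal to $-1$, and one zero if $N$ is odd.

(a) Take $\mathbf x^{(0)}=\boldsymbol\chi$. Then $R_0=1$, and the parameters always sum to zero. We choose the epochs one at a time. Let $\mathbf x$ be the parameter vector at the start of an epoch, and let the first half consist of the nodes with its $\lfloor N/2\rfloor$ largest entries.

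The sum of the $k$ largest entries is concave in $k$, vanishes at $k=0$ and $k=N$, and has maximum $\|\mathbf x\|_1/2$. So the sum over the first half is at least
$$\frac{\lfloor N/2\rfloor}{N}\cdot\frac{\|\mathbf x\|_1}2\ge0.24\|\mathbf x\|_1 .$$

In each half, fill $\Lambda_1,\dots,\Lambda_J$ with the nodes of smallest $|x_i|$, and introduce dye $|x_i|$ at each node $i$. By (6), Lemma 6 applies to both halves. Fix an outcome of the epoch in which the total removed dye is at most $\|\mathbf x\|_1/20$.

By linearity of (1) for the realized weights, the sum over the first half changes by at most this amount. The final vector $\mathbf x'$ sums to zero, so
$$\|\mathbf x'\|_1\ge2(0.24-0.05)\|\mathbf x\|_1\ge e^{-1}\|\mathbf x\|_1 .$$
Column stochastic matrices do not increase the L1 norm, so this bound also holds at the intermediate times of the epoch. By Cauchy–Schwarz,
$$V_t\ge\frac{\|\mathbf x^{(t)}\|_1}N\ge\frac{N-1}N\,e^{-\lceil t/\tau_0\rceil}\ge\tfrac13e^{-t/\tau_0}.$$
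The graph sequence is admissible by Lemma 5.

(b) Take $f_i(x)=-\kappa\chi_ix$. The perturbation at time $s$ is $\gamma\kappa b_s\boldsymbol\chi$, where $b_s=1+\beta+\dots+\beta^s\ge1$. Use one epoch whose first half is $\{i:\chi_i=1\}$, and introduce the absolute values of the perturbations as dye.

Each half receives the same amount $M\ge\gamma\kappa\tau_0\lfloor N/2\rfloor$, and Lemma 6 applies by (6). For some outcome, the final sum over the first half is at least $M-2M/20$. Therefore $V_{\tau_0}\ge1.8M/N\ge\gamma\kappa\tau_0/2$. ∎

The distribution of the first epoch does not depend on the method. The bounds at time $\tau_0$ therefore also hold, in expectation, for randomized methods on a graph sequence fixed in advance.

Theorems 1 and 2 together give the main result.

**Corollary 1.** *In the range of Theorem 2, and for $0<\epsilon\le1/9$,*
$$T^*(\epsilon)=\Theta\big(N^2\Delta B\log(1/\epsilon)\big).$$
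*In particular, over all $B$-strongly connected sequences, $T^*(\epsilon)=\Theta(N^3B\log(1/\epsilon))$.*

*Proof.* We have $\tau_0\ln\frac1{3\epsilon}\le T^*(\epsilon)\le\lceil\tau\log_2\frac4\epsilon\rceil$. ∎

A planner who knew the graphs in advance could gather and redistribute the mass along journeys in $2\Delta B$ rounds. The factor $N^2$ is thus the cost of choosing weights from the information that actually reaches a node.

### C. Optimization Performance of the Algorithms

**Theorem 3.** *Suppose Assumptions 1–3 hold and all nodes start at $\mathbf x_0$. Put $F=f(\mathbf x_0)-f^*$ and $\tilde\gamma=\gamma/(1-\beta)$. If*
$$\tilde\gamma L\le\min\Big\{\frac1{110\tau},\frac{1-\beta}3\Big\},$$
*then MSGAP with Tidal weighting satisfies*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\bar{\mathbf x}^{(t)})\|^2\le\frac{4F}{\tilde\gamma T}+\frac{4\tilde\gamma L\sigma^2}{(1-\beta)N}+1728\,\tilde\gamma^2L^2\big(\tau\sigma^2+6\tau^2\kappa^2\big).$$

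The proof is in Appendix A. Now take $\tilde\gamma$ to be the smallest of its allowed maximum, $\sqrt{NF/(L\sigma^2T)}$, and $\big(F/(L^2T(\tau\sigma^2+\tau^2\kappa^2))\big)^{1/3}$.

**Corollary 2.** *For fixed $\beta$, and in particular for SGAP, the bound becomes*
$$O\bigg(\sqrt{\frac{LF\sigma^2}{NT}}+\Big(\frac{LF(\sigma\sqrt\tau+\kappa\tau)}T\Big)^{2/3}+\frac{LF\tau}T\bigg),\qquad\tau=O(N^2\Delta B).$$

**Comparison with the Earlier Guarantee**

In [1, Theorem 2], the coefficient of $\gamma^2L^2\kappa^2$ is at least $\delta^{-6\Delta B}\ge2^{6\Delta B}$. For fixed $\beta$, Theorem 3 replaces it by $O(N^4\Delta^2B^2)$. The linear speedup term thus dominates after polynomially many rounds on every admissible network, without gradient tracking.

By Theorem 1, perturbations of root mean square size $\gamma\kappa$ add at most $11\gamma\kappa\tau$ to $V_t$. By Theorem 2(b), no weighting method improves this order. We do not claim that the final optimization rate in Corollary 2 is optimal.

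## VI. Conclusion

Adaptive weights reduce the worst-case consensus time of Push-SUM from exponential to $\Theta(N^2\Delta B\log(1/\epsilon))$, and no weighting method does better. The same factor $N^2\Delta B$ governs the consensus distance caused by statistical diversity. The optimal method never inspects the model parameters, so in the worst case, feedback about the location of mass is all that is needed. The results are theoretical, and we have not optimized the absolute constants. The exact order for $\Delta=o(\log N)$ remains open.

## Appendix A: Proof of Theorem 3

Condition on the graphs, so that the weights and the seminorms $|\cdot|_t$ are deterministic. Let $\mathcal V$ and $\mathcal D$ be the averages over $0\le t<T$ of $\mathbb EV_t^2$ and $\mathbb E\|\nabla f(\bar{\mathbf x}^{(t)})\|^2$. By Lemma 2,
$$\frac1N\sum_i\|\mathbf y_i^{(t)}-\bar{\mathbf x}^{(t)}\|^2\le6V_t^2 . \tag{7}$$

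*Consensus.* Let $\mathbf G^{(r)}$ have rows $\mathbf g_i^{(r)}$. Substituting the momentum recursion into (5) gives
$$\mathbf Y^{(t)}=\mathbf 1\mathbf x_0^\top-\sum_{r<t}\mathbf K(t,r)\mathbf G^{(r)},$$
with deterministic matrices $\mathbf K(t,r)$. By (4) and Lemma 2, for every $\mathbf Z$,
$$|\mathbf K(t,r)\mathbf Z|_t\le\omega_{t-r}\frac{\|\mathbf Z\|_F}{\sqrt N},\qquad\omega_k=\sqrt{12}\,\gamma\sum_{j<k}\lambda^{k-j}\beta^j .$$
Here $\omega_k\le\sqrt{12}\,\tilde\gamma$ and $\sum_k\omega_k\le3\sqrt{12}\,\tau\tilde\gamma$.

Write $\mathbf G^{(r)}=\mathbf Q^{(r)}+\boldsymbol\Xi^{(r)}$, where $\mathbf Q^{(r)}$ has rows $\nabla f_i(\mathbf y_i^{(r)})$. The $\boldsymbol\Xi^{(r)}$ are martingale differences and $|\cdot|_t^2$ is a quadratic form. Hence
$$\mathbb E\Big|\sum_{r<t}\mathbf K(t,r)\boldsymbol\Xi^{(r)}\Big|_t^2\le\sigma^2\sum_k\omega_k^2\le36\tau\tilde\gamma^2\sigma^2 .$$
By Cauchy–Schwarz,
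$$\sum_{t<T}\Big|\sum_{r<t}\mathbf K(t,r)\mathbf Q^{(r)}\Big|_t^2\le108\tau^2\tilde\gamma^2\sum_{r<T}\frac{\|\mathbf Q^{(r)}\|_F^2}N .$$
Assumptions 2 and 3, together with (7), give
$$\|\mathbf Q^{(r)}\|_F^2/N\le12L^2V_r^2+2\kappa^2+2\|\nabla f(\bar{\mathbf x}^{(r)})\|^2 .$$
It follows that
$$\mathcal V\le72\tau\tilde\gamma^2\sigma^2+216\tau^2\tilde\gamma^2(12L^2\mathcal V+2\kappa^2+2\mathcal D).$$
Since $2592(\tilde\gamma L\tau)^2\le1/2$,
$$\mathcal V\le144\tau\tilde\gamma^2\sigma^2+864\tau^2\tilde\gamma^2(\kappa^2+\mathcal D). \tag{8}$$

*Descent.* Bars denote averages over the nodes. As in [21], put $\mathbf v^{(t)}=\bar{\mathbf x}^{(t)}-\tilde\gamma\beta\bar{\mathbf m}^{(t)}$. Then $\mathbf v^{(0)}=\mathbf x_0$ and $\mathbf v^{(t+1)}=\mathbf v^{(t)}-\tilde\gamma\bar{\mathbf g}^{(t)}$.

Let $\mathbf p_t=\frac1N\sum_i\nabla f_i(\mathbf y_i^{(t)})$, and let $\mathcal P$ be the average of $\mathbb E\|\mathbf p_t\|^2$ over $t<T$. Smoothness gives
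$$\mathbb Ef(\mathbf v^{(t+1)})\le\mathbb Ef(\mathbf v^{(t)})-\tilde\gamma\,\mathbb E\langle\nabla f(\mathbf v^{(t)}),\mathbf p_t\rangle+\frac{L\tilde\gamma^2}2\Big(\mathbb E\|\mathbf p_t\|^2+\frac{\sigma^2}N\Big).$$
By polarization, (7), and $\|\mathbf v^{(t)}-\bar{\mathbf x}^{(t)}\|\le\tilde\gamma\|\bar{\mathbf m}^{(t)}\|$,
$$2\langle\nabla f(\mathbf v^{(t)}),\mathbf p_t\rangle\ge\|\nabla f(\bar{\mathbf x}^{(t)})\|^2+\|\mathbf p_t\|^2-6L^2V_t^2-L\tilde\gamma\Big((1-\beta)\|\bar{\mathbf m}^{(t)}\|^2+\frac{\|\mathbf p_t\|^2}{1-\beta}\Big).$$
Since $\bar{\mathbf m}^{(t)}=\sum_{r<t}\beta^{t-1-r}\bar{\mathbf g}^{(r)}$, the average of $\mathbb E\|\bar{\mathbf m}^{(t)}\|^2$ is at most $(\mathcal P+\sigma^2/N)/(1-\beta)^2$. Summing over $t$ yields
$$\mathcal D\le\frac{2F}{\tilde\gamma T}+6L^2\mathcal V+\frac{2L\tilde\gamma\sigma^2}{(1-\beta)N}-\Big(1-\frac{3L\tilde\gamma}{1-\beta}\Big)\mathcal P .$$
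The coefficient of $\mathcal P$ is nonpositive. After substituting (8), the coefficient of $\mathcal D$ on the right is $5184(\tilde\gamma L\tau)^2\le1/2$. Rearranging proves the theorem. ∎

## Appendix B: Proof of Proposition 1

Run Algorithm 1 on auxiliary masses $\hat{\mathbf a}$ and their tracer, producing matrices $\mathbf W^{(t)}$. In (1), use instead
$$(1-\eta)\mathbf W^{(t)}+\eta\mathbf U^{(t)},\qquad\eta=\frac1{150N\tau},$$
where $\mathbf U^{(t)}$ is the uniform Push-SUM matrix. Every present link now has weight at least $\eta/N$.

Write $\|\mathbf b\|_{(t)}^2=\sum_ib_i^2/\hat a_i^{(t)}$. If $\mathbf b$ sums to zero, applying (4) to $y_i=b_i/\hat a_i^{(s)}$ gives
$$\|\mathbf P(t,s)\mathbf b\|_{(t)}\le\sqrt2\,\lambda^{t-s}\|\mathbf b\|_{(s)} .$$
The actual masses satisfy
$$\mathbf a^{(t)}-\hat{\mathbf a}^{(t)}=\sum_{s=1}^t\mathbf P(t,s)\mathbf b_s,\qquad\mathbf b_s=\eta\big(\mathbf U^{(s)}-\mathbf W^{(s)}\big)\mathbf a^{(s-1)} .$$
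Each $\mathbf b_s$ sums to zero, and $\|\mathbf b_s\|_{(s)}\le\sqrt6\|\mathbf b_s\|_1\le5\eta N$. Therefore
$$\|\mathbf a^{(t)}-\hat{\mathbf a}^{(t)}\|_{(t)}\le5\sqrt2\,\eta N(1+3\tau)\le\tfrac15 .$$
Since $\hat a_i\ge1/6$, we get $|a_i-\hat a_i|\le\sqrt{\hat a_i}/5\le\hat a_i/2$. In particular, $a_i\ge1/12$.

A rise lasts at most $\tau$ rounds. Over a rise in rounds $s+1,\dots,t$, the actual matrix product thus differs from $\mathbf P(t,s)$ by at most $2\eta\tau$ in each entry. Every entry in the first column of the actual row stochastic matrix is then at least
$$\big(\mathbf P(t,s)_{i,1}-2\eta\tau\big)\frac{\hat a_1^{(s)}}{3\hat a_i^{(t)}}\ge\frac13\Big(\frac12-12\eta\tau N\Big)\ge\frac18 .$$

So the mass bound of Lemma 2 holds with $1/12$, and Lemma 4 holds with $1/8$. The proofs of Theorems 1 and 3 use only these two bounds and the fact that the weights depend on the graphs alone. ∎
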